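# THE PARAMETRIC BENDERS METHOD AND THE COMPLEXITY OF ITS OUTPUT FOR A FIXED SET OF INTEGER VECTORS

Claude

*Autonomous unpublished manuscript*

When the right-hand sides of a mixed integer linear programming (MILP) problem depend on a parameter $\theta$, a solution is a table which assigns a vector of the integer variables to each of finitely many intervals of $\theta$. Hrouda's algorithm ΠPB [3] builds such a table from left to right, within a tolerance $\varepsilon>0$. It keeps its integer vector until another one is better by $\varepsilon$, and then adopts that one. For problems whose feasible region grows with $\theta$, the algorithm is proved in [3] to be finite, but its work is not estimated.

The most favourable setting for an improvement is a fixed finite set $Y$ of integer vectors, with only the continuous part of the problem growing. An optimal vector for a given $\theta$ then costs $|Y|$ linear programs. One might expect that a row of the table can also be found cheaply, without computing the preceding rows. However, the tolerance makes the current vector depend on the history, and we show that these few bits of memory can carry any computation in polynomial space.

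Whether they can do so is decided by the convex geometry of $Y$. Let $r(Y)$ be the largest $r$ such that, in some nonempty $W\subseteq Y$, every point lies outside the convex hull of $r$ other points of $W$. Consider rational problems with a growing feasible region and a finite optimum, and let ties be broken by a fixed rule. We prove that deciding whether ΠPB ends with a prescribed vector is

a) PSPACE-complete if $r(Y)\ge5$;

b) ⊕P-hard, and in the modular polynomial hierarchy MOD-PH, if $2\le r(Y)\le4$;

c) in the polynomial hierarchy PH if $r(Y)=1$, and $\mathrm{P^{NP}}$-complete if $|Y|=2$.

The lower bounds hold however ties are broken. In particular, **one integer variable with ten values, or three binary variables, give PSPACE-completeness.** Nine values or two binary variables do not, unless the counting hierarchy collapses. We also show that the sensitivity problem of [3] is coNP-complete for one binary variable, and that a different choice of the new vector brings case a) down into PH.

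Murty [5] showed that a parametric linear program can have exponentially many critical points. Blair and Jeroslow [1] proved NP-completeness results on comparing value functions over many right-hand sides. The closest results for a scalar parameter are NP-completeness of bilevel linear programming, by Sugishita and Carvalho [7], and APX-hardness of the Lipschitz constant of a parametric quadratic program, by Li, Liu and You [4]. Both papers read binary digits from the parameter inside a convex program, and Section 4 uses their idea. The passage from piecewise linear programs to differences of linear programs appears in Hertrich and Loho [2].

Predicting the path of the simplex method is PSPACE-complete for certain pivoting rules [8], [9], although it is polynomial for the parametric rule [8]. In those hardness proofs the simulated memory is stored in a basis of growing size. Here it must fit into a fixed set. For this we use Barrington's theorem [10] in the form due to Cai and Furst [11], and the correspondence between finite monoids and complexity classes found by Hertrampf, Lautemann, Schwentick, Vollmer and Wagner [12]. The new parts are the identification of the monoid that governs ΠPB, the geometric determination of its groups, and the resulting classification.

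Remark. All results concern the worst case. The hard problems have bounded coefficients, but their optimal value varies over a range exponentially larger than $\varepsilon$. Inequality (1.1) shows that exponentially long runs require this.

## 1. PROBLEM P(θ) AND RUNS OF THE ALGORITHM ΠPB

For $\theta\in[0,1)$ let $P(\theta)$ be the problem

$$\bar\varphi(\theta)=\max\{cx+dy \mid A^1x+B^1y\le b^1+\theta h,\ \ A^2x+B^2y=b^2,\ \ x\ge0,\ y\in Y\}.$$

Let $\varphi(y,\theta)$ be its optimal value with $y$ fixed, equal to $-\infty$ when no $x$ is feasible. This definition makes sense for all real $y$ and $\theta$.

**Assumption 1.1.** *The set $Y$ of integer vectors is finite and has at least two points. The data and the tolerance $\varepsilon>0$ are rational, $h\ge0$, and $\bar\varphi(0)$ is finite.*

These problems belong to the special class of [3, Section 9], on which ΠPB is guaranteed to work. The dual of the continuous part is feasible, so $\varphi<+\infty$. The function $\varphi$ is concave, and it is nondecreasing in $\theta$. For $y\in Y$, the set of $\theta\ge0$ with $\varphi(y,\theta)>-\infty$ is empty or a half-line $[\alpha(y),\infty)$. On this half-line, $\varphi(y,\cdot)$ is the minimum of finitely many affine functions given by basic dual solutions.

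The *loss* of $y$ at $\theta$ is $\bar\varphi(\theta)-\varphi(y,\theta)$. The vector $y$ is *ε-suboptimal* if its loss is less than $\varepsilon$. We write $C(\theta)$ for the set of ε-suboptimal vectors and $j(\theta)$ for the lexicographically first optimal vector.

**Definition 1.1.** *A run is a sequence $(t_0,z_0),\dots,(t_s,z_s)$ formed as follows. We start with $t_0=0$ and $z_0\in C(0)$. The point $t_{i+1}$ is the least $\theta\in[t_i,1)$ with $z_i\notin C(\theta)$, and $z_{i+1}\in Y$ satisfies*

$$\varphi(z_{i+1},t_{i+1})\ge\varphi(z_i,t_{i+1})+\varepsilon .$$

*The run ends when there is no such $\theta$. The standard run is the one with $z_i=j(t_i)$ for all $i$.*

The least $\theta$ exists because each $\varphi(y,\cdot)$ is continuous on its closed half-line. Every change raises $\varphi(z_i,t_i)$ by at least $\varepsilon$, so

$$s<1+(\bar\varphi(1)-\bar\varphi(0))/\varepsilon. \tag{1.1}$$

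Runs describe the algorithm of [3, Section 8]. Its Step $(\mathrm B_p)$ finds the next critical point of $\varphi(y_p,\cdot)$. Its Step $(\mathrm C_p)$ uses Benders cuts to find the least $\theta$ before that point at which some vector beats $y_p$ by $\varepsilon$, and adopts such a vector. If there is none, the algorithm moves to the critical point and keeps $y_p$. After deleting the iterations which keep the vector, the executions of ΠPB are therefore exactly the runs.

**Definition 1.2.** *For a fixed $Y$, the problem $F(Y)$ is the following. Given data satisfying Assumption 1.1 and a vector $y^*\in Y$, decide whether the standard run ends with $z_s=y^*$.*

All reductions below are polynomial-time many-one reductions. The class MOD-PH is obtained from P by Boolean operations and finitely many quantifiers over strings of polynomial length. The quantifiers allowed are $\exists$, $\forall$, and "the number of strings is congruent to $k$ modulo $q$" with fixed $k,q$. This class lies in the counting hierarchy, which lies in PSPACE.

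## 2. MONOID M(Y) AND INDEX r(Y)

**Definition 2.1.** *A letter is a pair $a=(C,j)$ with $j\in C\subseteq Y$ and $C=Y\cap\operatorname{conv}C$. It acts on $Y$ by*

$$ya=y\quad(y\in C),\qquad ya=j\quad(y\notin C).$$

*Words act from left to right. The monoid of all maps $Y\to Y$ represented by words is denoted by $M(Y)$.*

We call $(Y,j)$ a *neutral letter* and $(\{j\},j)$ the *reset to $j$*.

**Definition 2.2.** *A nonempty set $W\subseteq Y$ is $r$-shallow if each of its points lies outside the convex hull of some $r$ other points of $W$. The index $r(Y)$ is the largest $r$ for which $Y$ has an $r$-shallow subset.*

An $r$-shallow set is also $r'$-shallow for $1\le r'\le r$.

**Lemma 2.1.** *We have $\lfloor|Y|/2\rfloor\le r(Y)\le|Y|-1$. Equality holds on the left if $Y$ is collinear, and on the right if $Y$ is in convex position.*

Proof. Order $Y$ by a linear function which is injective on it. Every point has at least $\lfloor|Y|/2\rfloor$ points on one of its two sides, which gives the lower bound. In a collinear set $W$, a median point has at most $\lfloor|W|/2\rfloor$ points on either side, which gives equality. The assertions on $|Y|-1$ follow directly from the definition. Q.E.D.

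Let $W$ be $r$-shallow. A *cap* is a set consisting of the $r$ points of $W$ with the largest values of some linear function injective on $Y$.

**Lemma 2.2.** a) *Every point of $W$ is missed by some cap.*

b) *If $S,S'$ are caps, then every bijection $\beta:S\to S'$ fixing $S\cap S'$ pointwise is the restriction of an element of $M(Y)$.*

Proof. a) For $p\in W$, some linear function is strictly larger at $r$ other points of $W$ than at $p$. A small perturbation makes it injective on $Y$, and its cap misses $p$.

b) Let $u$ define $S'$. List $S\setminus S'$ as $p_1,\dots,p_m$ in increasing order of $u$, and apply in turn the letters

$$\big(\{y\in Y\mid u(y)>u(p_i)\},\ \beta(p_i)\big)\qquad(i=1,\dots,m).$$

These are letters, because every point of $S'$ lies above every $p_i$. Before the $i$-th letter, the image of $S$ consists of $p_i,\dots,p_m$ and points of $S'$. That letter therefore sends $p_i$ to $\beta(p_i)$ and fixes the rest of the image. Q.E.D.

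The next theorem is the combinatorial core of the paper. For points in convex position, part b) reduces to the familiar generation of permutations by means of one spare point, as in Howie [13]. A group contained in a monoid need not share its identity element.

**Theorem 2.1.** a) *Every group contained in $M(Y)$ embeds into a direct product of copies of the symmetric group of degree $r(Y)$.*

b) *If $r\le r(Y)$ is a prime, there is an $r$-element set $S\subseteq Y$ all of whose permutations are restrictions of elements of $M(Y)$.*

Proof. a) Let $G\subseteq M(Y)$ be a group with identity $e$, and put $T=Ye$. Since $g=ege$ for $g\in G$, restriction to $T$ represents $G$ faithfully by permutations. It suffices to show that an orbit $O\subseteq T$ with $m\ge2$ points has $m\le r(Y)$.

Let $W$ consist of all points $ov$, where $o\in O$ and $v$ is a prefix of a word representing an element of $G$. We show that $W$ is $m$-shallow.

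Take $p=ov\in W$. Since $G$ is transitive on $O$ and $m\ge2$, we can extend $v$ to a word $w$ which represents an element of $G$ and has $ow\ne p$. Let $a=(C,j)$ be the first letter of $w$ after $v$ which moves the image of $o$, and let $v_1$ be the prefix preceding it. Then $ov_1=p\notin C$ and $ov_1a=j\in W$.

The word $w$ is injective on $O$, hence so is its prefix $v_1a$. The other $m-1$ points of $Ov_1$ must therefore lie in $C$ and differ from $j$. Together with $j$, they are $m$ distinct points of $C\cap W$. Finally $p\notin\operatorname{conv}C$, because $C=Y\cap\operatorname{conv}C$. Thus $W$ is $m$-shallow.

b) Take an $r$-shallow set and a cap $S$ in it. The permutations of $S$ which are restrictions of elements of $M(Y)$ form a group $H$.

Suppose that a cap $S'$ misses two points $p,q\in S$. By Lemma 2.2 we can pass from $S$ to $S'$ and return with $p,q$ exchanged. Hence the transposition $(p\,q)$ is in $H$.

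Now let $p\ne q$ be arbitrary points of $S$, and choose caps $S'\not\ni p$ and $S''\not\ni q$. If one of them misses both points, then $(p\,q)\in H$. Otherwise $q\in S'\setminus S''$ and $p\in S''\setminus S'$. Apply Lemma 2.2 along

$$S\to S'\to S''\to S,$$

choosing the middle bijection to send $q$ to $p$. The first bijection fixes $q$ and the last fixes $p$, so we obtain an element of $H$ sending $q$ to $p$. Thus $H$ is transitive.

If some cap misses two points of $S$, then $H$ contains a transposition. If none does, all three caps above contain $S\setminus\{p,q\}$, and the element just constructed is itself $(p\,q)$. A transitive group of prime degree is primitive, and a primitive group containing a transposition is the full symmetric group. Q.E.D.

## 3. FROM PROBLEMS TO WORDS

From now on $Y$ is fixed, so there are only constantly many letters. A Boolean circuit *describes* a word $a_0\dots a_{2^n-1}$ if it computes $a_k$ from the binary digits of $k$.

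**Lemma 3.1.** *Under Assumption 1.1 one can compute in polynomial time an integer $D$ with the following property. If $t>0$, $z\notin C(t)$, and $z\in C(\theta)$ for all $\theta<t$ close to $t$, then $t$ is a fraction with denominator at most $D$.*

Proof. Choose $z'\in Y$ with $\varphi(z',t)\ge\varphi(z,t)+\varepsilon$. If $t=\alpha(z')$, then $t$ is the optimal value of a linear program in $(x,\theta)$ formed from the data.

Otherwise $\varphi(z',\cdot)$ and $\varphi(z,\cdot)$ are finite and affine on some interval $[t-\eta,t]$. Their difference is less than $\varepsilon$ before $t$, and so equals $\varepsilon$ at $t$. Hence $t$ is the unique root of a linear equation formed from the data and two basic dual solutions.

In both cases the standard bounds on basic solutions [6, Chapter 10] give an explicit polynomial bound on the encoding length of $t$. Q.E.D.

**Theorem 3.1.** *Under Assumption 1.1 one can construct in polynomial time a circuit describing a word $w$ such that the standard run ends with the vector $j(0)w$.*

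Proof. For each $\theta$, the pair $(C(\theta),j(\theta))$ is a letter. Indeed, $C(\theta)$ is the intersection of $Y$ with a strict superlevel set of the concave function $\varphi(\cdot,\theta)$. For rational $\theta$ this letter is computed from $|Y|$ linear programs.

Choose $n$ with $2^n>D^2$. Each interval $[k2^{-n},(k+1)2^{-n})$ contains at most one fraction $t$ with denominator at most $D$. Continued fractions find this fraction, or show that there is none, in polynomial time [6, Chapter 6]. Put $a_k=(C(t),j(t))$ if it exists, and let $a_k$ be neutral otherwise. The letter $a_k$ is computable in polynomial time, which yields the circuit.

In the standard run $z_i$ is optimal at $t_i$, so $t_{i+1}>t_i$. By Lemma 3.1 all the $t_i$ are among our fractions. The letters belonging to points of $(t_i,t_{i+1})$ fix $z_i$, and the letter belonging to $t_{i+1}$ sends it to $z_{i+1}$. The letter belonging to $0$ fixes $z_0$, and those after $t_s$ fix $z_s$. Q.E.D.

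## 4. FROM WORDS TO PROBLEMS

We now prove the converse of Theorem 3.1. A *program* of length $N$ is a sequence of assignments

$$w_0=\theta,\qquad w_k=\min\{l_k(w),l'_k(w)\}\quad(k=1,\dots,N).$$

Here $l_k$ and $l'_k$ have the form $\gamma\pm w_i\pm w_{i'}$ with $\gamma\in\{0,1\}$ and $i,i'<k$, and either variable term may be absent. Programs can add, subtract, take minima and maxima, and multiply by $2^i$ in $i$ steps.

Given a program, finitely many affine functions $f_\nu$, and indices $k_\nu\le N$, put

$$v(y,\theta)=\min_\nu\{f_\nu(y)+w_{k_\nu}(\theta)\}. \tag{4.1}$$

Consider the following linear program in free variables $w_k,u_k$:

$$\begin{aligned}
&u_{N+1}\to\max,\\
&w_0\le\theta,\qquad w_k\le l_k(w),\quad w_k\le l'_k(w)\quad(1\le k\le N),\\
&w_{N+1}\le f_\nu(y)+w_{k_\nu}\quad\text{for all }\nu,\\
&u_0=w_0,\qquad u_k=4u_{k-1}+w_k\quad(1\le k\le N+1).
\end{aligned} \tag{4.2}$$

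**Lemma 4.1.** *The optimal value of (4.2) is $g(\theta)+v(y,\theta)$, where $g$ is continuous and does not depend on $y$.*

Proof. The objective equals $\sum_k4^{N+1-k}w_k$. Let $m_k(w)$ be the least of the upper bounds imposed on $w_k$, and define $w^*$ recursively by $w_k^*=m_k(w^*)$. This point is feasible. Its coordinates up to $N$ are the values of the program, and $w^*_{N+1}=v(y,\theta)$. It remains to show that $w^*$ is optimal.

For feasible $w$ put $s_k=m_k(w)-w_k\ge0$ and $\Delta_k=w_k-w_k^*$. Then $\Delta_0=-s_0$ and

$$|\Delta_k+s_k|=|m_k(w)-m_k(w^*)|\le2\max_{i<k}|\Delta_i|\qquad(k\ge1).$$

By induction, $\max_{i\le k}|\Delta_i|\le\sum_{i\le k}2^{k-i}s_i$. Hence $\Delta_k\le-s_k+\sum_{i<k}2^{k-i}s_i$, and

$$\sum_k4^{-k}\Delta_k\le\sum_i4^{-i}s_i\Big(-1+\sum_{k>i}2^{i-k}\Big)\le0.$$

Q.E.D.

For a word $a_0\dots a_{2^n-1}$, call $I_k=[k2^{-n},(k+1)2^{-n}]$ the $k$-th *cell*.

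**Lemma 4.2.** *From a circuit describing the word, one can construct in polynomial time a program computing functions $p_a,q_a:[0,1]\to[0,1]$, one pair for each letter $a$, such that on every cell $I_k$:*

1. *$p_a=q_a=0$ for $a\ne a_k$, and all the functions vanish at the end points of $I_k$;*
2. *$q_{a_k}>0$ implies $p_{a_k}=1$;*
3. *$q_{a_k}=1$ at the midpoint of $I_k$.*

Proof. Put $\xi=2^n\theta$ and $\kappa(s)=\min\{1,\max\{0,s\}\}$. Start with $\sigma_n=\min\{\xi,2^n-\xi\}$ and $\rho_n=\xi$. For $i=n-1,\dots,0$ compute

$$\sigma_i=\min\{\sigma_{i+1},2^i-\sigma_{i+1}\},\qquad \beta_i=\kappa\big(8(\rho_{i+1}-2^i)\big),\qquad \rho_i=\rho_{i+1}-2^i\beta_i .$$

Then $\sigma_i$ is the distance from $\xi$ to $2^i\mathbb Z$.

Suppose $\sigma_0\ge1/8$. By downward induction, $\rho_i$ is the remainder of $\xi$ modulo $2^i$, and $\beta_i$ is the $i$-th binary digit of $\lfloor\xi\rfloor$. The induction step holds because $\rho_{i+1}-2^i$ differs from $\xi$ by an integer, and so has modulus at least $1/8$.

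We may assume that the circuit has one output for each letter $a$, indicating whether $a_k=a$. Evaluate it on the $\beta_i$, using $\min$, $\max$ and $1-s$ for AND, OR and NOT. The outputs $\chi_a$ always lie in $[0,1]$, and they are the correct indicators when $\sigma_0\ge1/8$. Put

$$p_a=\min\{\chi_a,\kappa(8\sigma_0-1)\},\qquad q_a=\min\{\chi_a,\kappa(8\sigma_0-2)\}.$$

Both vanish for $\sigma_0\le1/8$, which gives 1. If $q_{a_k}>0$, then $\sigma_0>1/4$, which gives 2. At the midpoint $\sigma_0=1/2$, which gives 3. Q.E.D.

Let $\delta$ be the diameter of $Y$ in the norm $\|\cdot\|_1$, and fix an integer $\varepsilon>\delta$. Any other positive rational tolerance is obtained by scaling the objective.

**Theorem 4.1.** *From a circuit describing a word $a_0\dots a_{2^n-1}$, one can construct in polynomial time a problem $P(\theta)$ satisfying Assumption 1.1. Its data are integers bounded in terms of $Y$ and $\varepsilon$, the vector $h$ is a unit vector, and $\varphi(y,\cdot)$ is finite for every $y\in Y$. On a cell $I_k$ with $a_k=(C,j)$:*

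(i) *all vectors are optimal at the end points;*

(ii) *$C\subseteq C(\theta)$ throughout the cell;*

(iii) *$C(\theta)=C$ at the midpoint;*

(iv) *whenever $C(\theta)\ne Y$, the only optimal vector is $j$.*

*Every run for this problem satisfies $z_s=z_0a_0\dots a_{2^n-1}$.*

Proof. For each letter $a=(C_a,j_a)$ and each $y\in Y\setminus C_a$, separate $y$ from $\operatorname{conv}C_a$. After scaling, we obtain an affine function with integer coefficients which is nonnegative on $C_a$ and at most $-\varepsilon$ at $y$. Let $\mathcal F_a$ be the finite set of functions chosen for $a$. Choose a positive integer $R$ such that all these functions are at least $-R$ on $Y$. Define

$$v(y,\theta)=\min\Big\{0,\ \ \min_a\big[\delta(1-p_a)-\|y-j_a\|_1\big],\ \ \min_a\min_{f\in\mathcal F_a}\big[R(1-q_a)+f(y)\big]\Big\}.$$

The function $-\|y-j_a\|_1$ is a minimum of constantly many affine functions, so $v$ has the form (4.1). Take the linear program (4.2), write each free variable as a difference of nonnegative ones, and let $y$ range over $Y$. This is $P(\theta)$. It has the stated form, and $\varphi=g+v$ by Lemma 4.1.

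Consider a cell with letter $a=(C,j)$. The terms belonging to other letters are nonnegative on $Y$, so there

$$v(y,\theta)=\min\Big\{0,\ \ \delta(1-p_a)-\|y-j\|_1,\ \ \min_{f\in\mathcal F_a}\big[R(1-q_a)+f(y)\big]\Big\}.$$

We have $v\le0$ and $v(j,\theta)=0$. Thus the loss of $y$ is $-v(y,\theta)$.

At the end points $p_a=q_a=0$, so $v=0$, which is (i). If $y\in C$ or $q_a=0$, the loss of $y$ is at most $\delta<\varepsilon$, which gives (ii). At the midpoint $q_a=1$, so every $y\notin C$ has loss at least $\varepsilon$, which gives (iii). If some loss exceeds $\delta$, then $q_a>0$ and hence $p_a=1$. Every $y\ne j$ then has loss at least $1$, which gives (iv).

Let a run enter the cell with the vector $y$. If $y\in C$, it is kept by (ii). If $y\notin C$, then by (i), (iii) and continuity it is replaced inside the cell, at a point where its loss is exactly $\varepsilon$. The new vector is better by at least $\varepsilon$, so it is optimal. By (iv) it is $j$, and by (ii) it is kept to the end of the cell. In both cases the run leaves the cell with $ya$. Q.E.D.

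Remark 4.1. The last conclusion does not depend on exact computation. The same proof applies to any procedure which keeps its vector while the loss is at most $\delta$, replaces it at the latest when the loss reaches $\varepsilon$, and chooses a new vector of loss less than $1$.

## 5. COMPLEXITY OF THE PROBLEM F(Y)

We need two known results.

**Theorem 5.1** (Barrington [10]; Cai and Furst [11]). *Fix a 5-cycle $\gamma$ in the symmetric group of degree 5. For every language $L$ in PSPACE there are a polynomial $q$ and permutations $\pi(x,k)$, $0\le k<2^{q(|x|)}$, computable in polynomial time, whose product in increasing order of $k$ is $\gamma$ if $x\in L$ and the identity otherwise.*

This is Barrington's commutator construction applied to the evaluation tree of a quantified Boolean formula. The $k$-th factor is found by descending the tree along the base-4 digits of $k$.

**Theorem 5.2** (Schützenberger, McNaughton and Papert, see [15]; Straubing, Thérien and Thomas [16]). *Let a language be recognized by a finite monoid $M$. If all groups contained in $M$ are trivial, the language is defined by a first-order sentence about positions, their order and their letters. If all these groups are solvable, it is defined by such a sentence with modular counting quantifiers allowed.*

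We can now prove the main result.

**Theorem 5.3.** *Let $Y$ be a fixed finite set of at least two integer vectors.*

a) *If $r(Y)\ge5$, then $F(Y)$ is PSPACE-complete.*

b) *If $2\le r(Y)\le4$, then $F(Y)$ is ⊕P-hard and belongs to MOD-PH.*

c) *If $r(Y)=1$, then $F(Y)$ is $\mathrm{P^{NP}}$-hard and belongs to PH. If $|Y|=2$, it is $\mathrm{P^{NP}}$-complete.*

*The lower bounds hold for problems of the form given in Theorem 4.1, on which all runs end with the same vector.*

Proof. *Upper bounds.* By Theorem 3.1 we must decide whether $j(0)w=y^*$ for a word $w$ described by a circuit. Reading $w$ letter by letter takes polynomial space.

For each of the finitely many pairs $(z,y^*)$, the language $\{w\mid zw=y^*\}$ is recognized by $M(Y)$. By Theorem 2.1 a), all groups in $M(Y)$ are solvable if $r(Y)\le4$, and trivial if $r(Y)=1$. Take the sentence given by Theorem 5.2. Positions in $w$ are binary strings of polynomial length, and their order and letters are computable in polynomial time. As in [12], the sentence is therefore a MOD-PH predicate in the first case and a PH predicate in the second.

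If $|Y|=2$, each letter is neutral or a reset. The last reset, if there is one, is found by binary search with an NP oracle.

*Lower bounds.* Let $r\le r(Y)$ be a prime. Take $S$ from Theorem 2.1 b) and fix $p\in S$. Represent every permutation of $S$ by a word. By adding neutral letters, give all these words the same length, a power of two.

Suppose that an exponentially long sequence of permutations of $S$ is given, with terms computable in polynomial time. Concatenate the corresponding words, put the reset to $p$ in front, and pad with neutral letters to a length which is a power of two. A circuit describing this word can be constructed in polynomial time. By Theorem 4.1, every run for the resulting problem ends with the image of $p$ under the product of the permutations.

For a), take $r=5$, the sequence of Theorem 5.1, and $y^*=p\gamma$.

For b), take $r=2$ and a Boolean formula. Let the $k$-th permutation be the transposition if the $k$-th assignment satisfies the formula, and the identity otherwise. The run ends with the other point of $S$ exactly when the number of satisfying assignments is odd.

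For c), we use Krentel's $\mathrm{P^{NP}}$-complete problem [14]: does a formula have a lexicographically last satisfying assignment which ends in $1$? Choose distinct $j_0,j_1\in Y$. Begin with the reset to $j_0$, and then go through the assignments in increasing order. Write the reset to $j_b$ for a satisfying assignment with last digit $b$, and a neutral letter for every other assignment. Pad as before. Every run ends with $j_1$ exactly when the answer is yes. Q.E.D.

Lemma 2.1 now gives

**Corollary 5.1.** *The problem $F(Y)$ is PSPACE-complete if $|Y|\ge10$, or if $Y$ contains six points in convex position. It belongs to MOD-PH if $|Y|\le5$. Further:*

| $Y$ | $r(Y)$ | $F(Y)$ |
|---|---|---|
| $\{0,1\}$ | 1 | $\mathrm{P^{NP}}$-complete |
| $\{0,1,2\}$ | 1 | $\mathrm{P^{NP}}$-hard, in PH |
| $\{0,\dots,K-1\}$, $4\le K\le9$ | $\lfloor K/2\rfloor$ | ⊕P-hard, in MOD-PH |
| $\{0,\dots,K-1\}$, $K\ge10$ | $\lfloor K/2\rfloor$ | PSPACE-complete |
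| $\{0,1\}^2$ | 3 | ⊕P-hard, in MOD-PH |
| $\{0,1\}^m$, $m\ge3$ | $2^m-1$ | PSPACE-complete |

Both thresholds in Theorem 5.3 are sharp under standard assumptions. If $F(Y)$ were PSPACE-complete for some $Y$ with $r(Y)\le4$, the counting hierarchy would collapse and equal PSPACE. If $F(Y)$ were in PH for some $Y$ with $r(Y)\ge2$, then PH would collapse by Toda's theorem [17].

## 6. APPLICATIONS

Throughout this section $Y$ is fixed and Assumption 1.1 holds. One binary variable suffices for all the lower bounds.

**1. Length of the table.** Apply Theorem 4.1 to a word of length $2^n$ which alternates between two different resets. The problem has size polynomial in $n$. By (iii), every table of ε-suboptimal vectors changes its vector at least $2^n-1$ times. So finiteness in [3, Theorem 8.1] cannot be strengthened to a polynomial bound, for ΠPB or for any other method which lists such a table.

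**2. Sensitivity analysis.** The elementary step of [3] assumes that $\varphi(y_0,\cdot)$ is linear on the interval examined [3, Assumption 5.1]. The first point where $y_0$ ceases to be ε-suboptimal is then found from $|Y|$ linear programs in $(x,\theta)$. It would be a natural improvement to drop this assumption and so avoid stopping at every critical point. This cannot be done in polynomial time unless P = NP.

**Theorem 6.1.** *Given a vector $y_0$ optimal for $P(0)$, it is coNP-complete to decide whether $y_0$ is ε-suboptimal for all $\theta\in[0,1)$.*

Proof. By Lemma 3.1, the first point of failure is a certificate of polynomial length. It is checked by $|Y|$ linear programs.

For hardness, take $j\ne y_0$ in $Y$ and a Boolean formula. Let $a_k$ be the reset to $j$ if the $k$-th assignment satisfies the formula, and a neutral letter otherwise. By (i)–(iii), the vector $y_0$ is optimal at $0$, and it stays ε-suboptimal exactly when the formula is unsatisfiable. Q.E.D.

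**3. Other choices of the new vector.** Call a procedure *lazy* if it always holds an ε-suboptimal vector and changes it only where it ceases to be ε-suboptimal. The standard run is lazy. The next theorem shows how much another lazy procedure can gain.

**Theorem 6.2.** a) *For every lazy procedure, deciding whether it ends with a prescribed vector is $\mathrm{P^{NP}}$-hard.*

b) *Consider the lazy procedure which, at the start and at each change, takes the lexicographically first ε-suboptimal vector. For every fixed $Y$, deciding whether it ends with a prescribed vector is in PH.*

Proof. a) The reduction for Theorem 5.3 c) uses only resets and neutral letters. At the midpoint of a cell carrying the reset to $j$, every lazy procedure holds $j$ by (iii). By (ii) it keeps $j$ until the next reset.

b) The proof of Theorem 3.1 applies with $\min C(\theta)$ in place of $j(\theta)$. By the argument for the upper bounds in Theorem 5.3, it suffices to show that the monoid generated by the letters $(C,\min C)$ contains only trivial groups.

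Let $G$ be a group in this monoid, with identity $e$. Put $T=Ye$, and let a word $w$ in these letters represent $g\in G$. Number the points of $Y$ in lexicographic order. For $X\subseteq Y$, let $\mu(X)$ be the sum of the numbers of all its points except the first.

Follow $X=Tv$ along the prefixes $v$ of $w$. Since $w$ is injective on $T$, a letter which changes $X$ moves exactly one point $p$. It moves this point to $\min C$, which precedes all the remaining points. The new value of $\mu$ is thus the sum over $X\setminus\{p\}$. This is at most $\mu(X)$, with equality only if $p$ was the first point of $X$.

Since $Tw=T$, equality holds at every step. Hence only the first point ever moves, and it remains first. It follows that $g$ fixes $T$ pointwise, so $g=e$. Q.E.D.

The PSPACE-hardness therefore comes from a specific feature of Step $(\mathrm C_p)$ in [3]: the new vector must beat the old one by the full tolerance.

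## 7. NUMERICAL EXAMPLE

We show how one integer variable carries out a transposition. Let $Y=\{0,1,2,3\}$, $\delta=3$ and $\varepsilon=4$. Use four cells, with the letters and separating functions listed below. The losses are those at the midpoints of the cells.

| cell | $C$ | $j$ | $f(y)$ | losses of $0,1,2,3$ | run from $0$ | run from $1$ |
|---|---|---|---|---|---|---|
| $I_0$ | $\{1,2,3\}$ | 3 | $4(y-1)$ | $4,2,1,0$ | 3 | 1 |
| $I_1$ | $\{2,3\}$ | 2 | $4(y-2)$ | $8,4,0,1$ | 3 | 2 |
| $I_2$ | $\{0,1,2\}$ | 1 | $4(2-y)$ | $1,0,1,4$ | 1 | 2 |
| $I_3$ | $\{0,1\}$ | 0 | $4(1-y)$ | $0,1,4,8$ | 1 | 0 |

The last two columns give the vector held on leaving each cell. Every row of losses is convex in $y$, as it must be, and yet the values $0$ and $1$ have been exchanged.

With ten values, the points $0,\dots,4$ can be moved in the same way to $5,\dots,9$ in any order and then brought back. This gives all permutations of five points. With nine values, Theorem 2.1 a) shows that no group in $M(Y)$ has an orbit of five points.

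## References

a) *parametric and linear programming:*

[1] *Blair, C. E., Jeroslow, R. G.:* Computational complexity of some problems in parametric discrete programming. I. Mathematics of Operations Research 11 (1986), 241–260.

[2] *Hertrich, C., Loho, G.:* Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[3] *Hrouda, J.:* The Benders method and parametrization of the right-hand sides in the mixed integer linear programming problem. Aplikace matematiky 21 (1976), 327–364.

[4] *Li, X., Liu, K., You, K.:* APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

[5] *Murty, K. G.:* Computational complexity of parametric linear programming. Mathematical Programming 19 (1980), 213–219.

[6] *Schrijver, A.:* Theory of Linear and Integer Programming. Wiley, Chichester 1986.

[7] *Sugishita, N., Carvalho, M.:* Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

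b) *paths of algorithms:*

[8] *Adler, I., Papadimitriou, C., Rubinstein, A.:* On simplex pivoting rules and complexity theory. IPCO 2014; arXiv:1404.3320.

[9] *Fearnley, J., Savani, R.:* The complexity of the simplex method. STOC 2015; arXiv:1404.0605.

c) *monoids, complexity classes:*

[10] *Barrington, D. A.:* Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J. Comput. System Sci. 38 (1989), 150–164.

[11] *Cai, J.-Y., Furst, M.:* PSPACE survives constant-width bottlenecks. Internat. J. Found. Comput. Sci. 2 (1991), 67–76.

[12] *Hertrampf, U., Lautemann, C., Schwentick, T., Vollmer, H., Wagner, K. W.:* On the power of polynomial time bit-reductions. Proc. 8th Structure in Complexity Theory Conference (1993), 200–207.

[13] *Howie, J. M.:* The subsemigroup generated by the idempotents of a full transformation semigroup. J. London Math. Soc. 41 (1966), 707–716.

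[14] *Krentel, M. W.:* The complexity of optimization problems. J. Comput. System Sci. 36 (1988), 490–509.

[15] *Straubing, H.:* Finite Automata, Formal Logic, and Circuit Complexity. Birkhäuser, Boston 1994.

[16] *Straubing, H., Thérien, D., Thomas, W.:* Regular languages defined with generalized quantifiers. Information and Computation 118 (1995), 289–301.

[17] *Toda, S.:* PP is as hard as the polynomial-time hierarchy. SIAM J. Comput. 20 (1991), 865–877.

## Summary

We study Hrouda's ε-suboptimal parametric Benders algorithm on rational MILP problems with a finite optimum, a feasible region growing with one parameter, and a fixed finite set $Y$ of at least two integer vectors. With ties broken lexicographically among optimal vectors, the complexity of predicting its last vector is governed by a convexity index $r(Y)$. The problem is PSPACE-complete for $r(Y)\ge5$. It is ⊕P-hard and in MOD-PH for $2\le r(Y)\le4$, and it is in PH for $r(Y)=1$. PSPACE-completeness thus holds for one integer variable with ten values and for three binary variables. Neither number can be lowered unless the counting hierarchy collapses.
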